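# The Price of Balancing Average and Long Waits in Dynamic Vehicle Routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vehicle that services randomly arriving tasks should keep the average wait short and also avoid long waits. Botros et al. pursue both goals by planning with a $p$-norm of the waits. We determine how well any policy can meet both, in the worst case over demand distributions. We consider one vehicle in a convex planar region, at a fixed load below one, with service times that have an exponential moment. Let $\Gamma$ be the expected number of arrivals while the vehicle crosses the region. The best factor within which one policy can approximate every $q$-norm of system time is $\Theta(\Gamma^{1/3})$. For the mean and the root mean square alone it is $\Theta(\Gamma^{1/6})$. The lower bounds hold for all causal policies, including those that know the distribution. The $p$-norm batch policy loses $\Omega(\Gamma^{1/2})$ in the mean in the worst case, for every choice of its parameters. More generally, for $1\le q\le\Gamma$ and up to polylogarithmic factors, the best worst-case guarantees form an explicit one-parameter family, and we give a policy attaining each member.

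**Index Terms:** Dynamic vehicle routing; lower bounds; multi-objective scheduling.

## I. Introduction

In the Dynamic Vehicle Routing Problem (DVRP), tasks appear at random times and places, and a vehicle must travel to each one and service it. Monitoring drones and repair services are typical examples. Their operators care about the average wait and also about the tasks that wait longest.

Botros et al. [1] study this double goal at moderate load. Their $c^p$-$\mathtt{BATCH}$ policy plans tours that minimize the $p$-norm of the waits of outstanding tasks. In simulations it improves on shortest-tour batching in both the mean and the tail. Their analysis concerns stability, and leaves open how close a policy can come to the optimum in both respects.

We answer this question in the worst case over demand distributions, measuring long waits by higher norms of the system time. The conflict already appears when most tasks arise at a home site and a few at a remote one. Each remote trip delays the home tasks that arrive during it. The mean therefore favors rare trips, while high norms favor frequent ones. We quantify this conflict and prove that, for the problem of balancing a given range of norms, no planar distribution is worse by more than a constant factor.

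**Related Work:** The classical bounds and policies for the DVRP concern the mean system time and are sharpest in light or heavy load [2]–[4]. Convex waiting costs are used for planning in [5] and [1], without a comparison to the optimal long-run value.

The closest question is the static *all-norm TSP*. There, one tour approximates every $L_p$ norm of the visit times within a factor $16$ [6], and a factor below $1.78$ is impossible [7]. Fairness in static random instances is studied in [8]. We show that with ongoing arrivals no constant factor is possible, and we know of no earlier result that determines the growth rate. Kuo [9] balances average and maximum flow time on one machine, with adversarial jobs, a single objective and no travel.

In polling systems it is known that forced idling can reduce the mean wait [10] and that good visit frequencies follow square-root rules [11]. Our examples use both effects. Our policy borrows geometrically growing tour budgets from [12], prize-collecting tours and threshold rounding from [13], tour splitting from [14], and the busy-interval analysis of non-preemptive deadline scheduling from [15].

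**Contributions:** All results concern one vehicle in the plane, a fixed load $\rho<1$, and service times with an exponential moment. Let $\Gamma=\lambda D/v$, where $\lambda$ is the arrival rate, $D$ the diameter of the region and $v$ the speed. For $p\in[1,\infty]$ and $q\in[1,\infty)$ define

$$
e_p(q)=\begin{cases}\dfrac{1/q-1/p}{q+1}, & q\le p,\\[2mm] 1/p-1/q, & q\ge p.\end{cases}\tag{1}
$$

First, we give a policy, $p$-$\mathtt{HOLD}$, whose $q$-norm is within $\Gamma^{e_p(q)}$ of optimal up to polylogarithmic factors, for all $q$ and all demand distributions at once (Theorem 1). It uses the distribution only through its mean location.

Second, we prove that every rule for choosing a policy has, for some $p$, worst-case ratio $\Omega(\Gamma^{e_p(q)})$ at all $q\le\Gamma$. The best ratio for all norms together is $\Theta(\Gamma^{1/3})$, with no logarithmic gap (Theorems 2 and 4).

Third, we show that $c^p$-$\mathtt{BATCH}$ has worst-case ratio $\Omega(\Gamma^{1/2})$ for the mean, however it is tuned (Theorem 3). Its all-norm ratio can thus be improved to order $\Gamma^{1/3}$, and no further.

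## II. Problem Formulation

The environment $\mathcal E\subset\mathbb R^2$ is compact and convex, with nonempty interior and diameter $D$. One vehicle moves in $\mathcal E$ at speed at most $v$. The system starts empty, and tasks arrive as a Poisson process of rate $\lambda$. Task $i$ has arrival time $a_i$, location $x_i$ with distribution $\varphi$, and service time $s_i$ with mean $\bar s$. Locations and service times are independent i.i.d. sequences, independent of the arrival times. The load factor is $\rho=\lambda\bar s\in(0,1)$.

We choose units so that $\lambda=v=1$. Then $\bar s=\rho$ and the diameter equals $\Gamma$.

Tasks are serviced one at a time, at their locations. The system time $T_i$ runs from $a_i$ to the completion of task $i$. A *policy* chooses the vehicle's position $Y(t)$, including $Y(0)$, and its services, without seeing future arrivals. It may know $\varphi$, randomize, idle, or turn back.

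For a nonnegative quantity $f_i$ attached to tasks, write

$$
\langle f\rangle=\limsup_{H\to\infty}\frac1H\,\mathbb E\sum_{a_i\le H}f_i,\qquad \|T\|_q=\langle T^q\rangle^{1/q}.
$$

Let $\mathrm{OPT}_q$ be the infimum of $\|T\|_q$ over all policies for the given $\varphi$. The *ratio* of a policy is $R_q=\|T\|_q/\mathrm{OPT}_q$.

**Problem 1 (Price of Balancing).** Given a set of exponents $\mathcal Q\subseteq[1,\infty)$, determine the growth in $\Gamma$ of

$$
\mathrm{Price}(\mathcal Q)=\sup_{\varphi}\ \inf_{\text{policy}}\ \sup_{q\in\mathcal Q}R_q ,
$$

where $\varphi$ ranges over all probability distributions on $\mathcal E$.

## III. Approach

We group tasks by their distance from a hub and hold them until a trip is worthwhile. Set $\epsilon=(1-\rho)/16$ and fix a hub $o\in\mathcal E$. Let $r_j=\epsilon2^j$ and $J=\lceil\log_2(\Gamma/\epsilon)\rceil$, so that $r_J\le2\Gamma$. Define the *rings*

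$$
A_0=\{x:|x-o|\le\epsilon\},\qquad A_j=\{x:r_j/2<|x-o|\le r_j\}\quad(1\le j\le J).
$$

Let $\ell(S)$ be the length of a shortest closed tour through $o$ and the tasks in $S$. It is monotone and subadditive. Adding a task of $A_j$ increases it by at most $2r_j$.

### A. Vehicle Routing Cost Function

The cost in [1] counts only tasks that have already arrived. We also charge for those that arrive while the vehicle is away. Roughly, a unit of time at distance $r$ from the hub costs $r^p$, and holding a task for time $h$ costs $h^p$. For a set $N$ of tasks this suggests the prize-collecting problem

$$
\mathrm{PC}_\kappa(N)=\min_{S\subseteq N}\ \ell(S)+\kappa\,|N\setminus S|\tag{2}
$$

with penalty $\kappa$ about $(h/r)^p$.

We also need a hard limit on travel. For ring $j\ge1$, subdivide the square of side $2r_j$ centered at $o$ dyadically, down to side $\epsilon$. This gives $j+2$ nested partitions into half-open *cells*, closed along the outer boundary. The *footprint* $F(S)$ of a set of tasks in $A_j$ is the sum of the side lengths of all cells, at all levels, that contain a task of $S$. We have

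$$
\ell(S)\le2F(S)+2\epsilon|S|,\qquad F(S)\le 8r_j^2/\epsilon=8r_j2^j.\tag{3}
$$

For the first bound, join the center of each occupied cell to that of its parent, join each task to the center of its smallest cell, and walk around the resulting tree. For the second, sum $(2r_j)^2/a$ over the side lengths $a$.

### B. Solution Archetypes and Proposed Approach

**Direct policies:** A policy is *direct* if, whenever some task is outstanding, the vehicle has an outstanding task as its target. It moves straight to the target at full speed and completes it before choosing another. The policies $\mathtt{BATCH}$, $\eta$-$\mathtt{BATCH}$ and $c^p$-$\mathtt{BATCH}$ of [1, Algorithm 1] are direct for all $p$ and $\eta$. Here we take the return to the waiting position to end as soon as a task arrives.

**Release policies:** Each task in $A_j$ receives a *period* $h_i\ge r_j$ from a fixed finite set. It is released at the end of the window $[nh_i,(n+1)h_i)$, $n\in\mathbb Z$, that contains $a_i$. The choice is causal and uses only arrival times and locations. Tasks in $A_0$ have period $\epsilon$. Tasks with the same ring, period and window form a *batch*.

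A batch is serviced in *trips* that start and end at $o$. In ring $0$ each task is its own trip. In ring $j\ge1$, cut the shortest tour of the batch $S$ greedily into maximal runs with at most $2^j$ tasks and length at most $r_j$. Each run becomes a trip with travel at most $3r_j$.

Every run but the last either has $2^j$ tasks or is longer than $r_j$ once the next edge is added. Also $\ell(S)\ge r_j$ for nonempty $S$. Hence

$$
\#\text{trips}\le\frac{2\ell(S)+\epsilon|S|}{r_j},\qquad \text{total travel}\le5\ell(S)+2\epsilon|S|.\tag{4}
$$

A trip with period $h$ released at time $t$ has *due date* $t+h/\epsilon$. The vehicle starts at $o$. Between trips it starts the released trip with the earliest due date, and waits if there is none.

A release policy is *light* if there are numbers $\delta_{j,h}\ge0$ with $\sum_{j\ge1}\sum_h\delta_{j,h}\le\epsilon/5$ such that every batch of ring $j\ge1$ and period $h$ satisfies

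$$
\ell(S)\le\delta_{j,h}\,h+2\epsilon|S|.\tag{5}
$$

**Proposed $p$-$\mathtt{HOLD}$ policy:** The hub is the mean location $\bar x=\int x\,\varphi(dx)$. Let $b$ be the least power of $4$ with $\sqrt b\ge1920(J+2)^3/\epsilon$. Ring $j\ge1$ uses the periods $\mathcal H_j=\{br_j2^n:0\le n\le j\}$, and Algorithm 1 runs at the end of every window. When several windows end together, shorter periods go first. Ties are broken by a fixed rule that ignores service times.

> **Algorithm 1:** Release step for ring $j\ge1$ and period $h\in\mathcal H_j$
>
> 1. Let $N$ be all tasks that arrived in $A_j$ during the window, released or not.
> 2. Let $S^1$ be a largest subset of $N$ with $F(S^1)\le192(j+2)h/\sqrt b$.
> 3. Set $\kappa=\min\{2r_j,(h/r_j)^p\}$ and let $S^2$ attain (2). If $\kappa=2r_j$, take $S^2=N$, which is then a minimizer.
> 4. Release, with period $h$, the tasks of $S^1\cap S^2$ not yet released.

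At the longest period, $S^1=N$ by (3), and $S^2=N$ because $h/r_j\ge2^j\ge2r_j$. So every task is released. By (3), condition (5) holds with $\delta_{j,h}=384(j+2)/\sqrt b$. There are at most $(J+2)^2$ pairs $(j,h)$, so the policy is light.

## IV. Performance Analysis

The following assumptions hold in the rest of the paper.

**Assumption 1.** The load satisfies $0<\rho<1$, and $\mathbb E e^{\theta s_i}<\infty$ for some $\theta>0$.

**Assumption 2.** $\Gamma\ge2$.

The symbols $c$ and $C$ denote positive constants that may change between occurrences. They depend only on the service-time distribution in our units, which determines $\rho$. In particular they do not depend on $\mathcal E$, $\Gamma$, $\varphi$, $p$ or $q$. Note that $J+1\le C\log\Gamma$ and $J+1\le b\le C\log^6\Gamma$.

The proof has three steps. Lemma 1 bounds the cost of a light policy by a holding term and a travel term. Lemma 2 extracts good tours from an arbitrary competing policy. Lemma 3 shows that a polylogarithmic increase in the period makes such tours fit the footprint limit.

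**Lemma 1 (Cost of a Light Policy).** Consider a light release policy with any hub. Let $L_j$ be the expected sum of $\ell(S)$ over the batches of ring $j$ released by time $H$, divided by $H$, in the limit superior. For all $q\ge1$,

$$
\langle T^q\rangle\le C^q\Big(q^q+\langle h^q\rangle+\sum_{j\ge1}L_jr_j^q\Big).
$$

*Proof.* Put $y_i=s_i+12\epsilon$ and $y(I)=\sum_{a_i\in I}y_i$. By (4) and (5), the trips of a batch $S$ last at most $5\delta_{j,h}h+\sum_{i\in S}y_i$ in total, where $\delta_{0,\epsilon}=0$. Define

$$
Z_i=\sup_{I\ni a_i}\big(y(I)-(\rho+13\epsilon)|I|\big),
$$

with the supremum over closed intervals. Since $\mathbb Ey_i=\rho+12\epsilon$, some $\theta>0$ satisfies $\mathbb Ee^{\theta y_i}-1\le\theta(\rho+13\epsilon)$. Then $\exp\big(\theta y([0,t])-\theta(\rho+13\epsilon)t\big)$ is a supermartingale. Hence $\sup_t\big(y([0,t])-(\rho+13\epsilon)t\big)$ exceeds $z$ with probability at most $e^{-\theta z}$. Seen from an arrival, the other tasks still form a Poisson process, so $Z_i$ is dominated by $y_i$ plus two such suprema. Thus $\langle Z^q\rangle\le(Cq)^q$.

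Fix a task $i$. Let its trip have due date $d$ and end at time $f$. Call a trip *urgent* if its due date is at most $d$. Let $t_0$ be the least time such that, at every instant of $[t_0,f)$, some urgent trip is released and unfinished. Put $\Delta=d-t_0$.

During $[t_0,f)$ the vehicle is never idle and starts only urgent trips. By minimality of $t_0$, they were released at or after $t_0$. At most one other trip is in progress at $t_0$. Call it the *blocking trip* and let $B$ be its full duration, with $B=0$ if there is none.

An urgent batch released at or after $t_0$ has period $h\le\epsilon\Delta$. Its tasks therefore arrived in $I=[t_0-\epsilon\Delta,d]$, which contains $a_i$. For each pair $(j,h)$ there are at most $\Delta/h$ such batches, because their release times are multiples of $h$ in $[t_0,d-h]$. Their total duration is at most

$$
\epsilon\Delta+y(I)\le\epsilon\Delta+(\rho+13\epsilon)(1+\epsilon)\Delta+Z_i\le(1-\epsilon)\Delta+Z_i .
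$$

So $f\le d+B+Z_i-\epsilon\Delta$. Since $d-a_i\le2h_i/\epsilon$, setting $U_i=Z_i+2h_i/\epsilon$ gives

$$
0\le T_i\le U_i+B-\epsilon\Delta .
$$

If $B\le U_i$, then $T_i\le2U_i$. Otherwise $T_i\le2B$ and $\Delta\le2B/\epsilon$, and we charge task $i$ to its blocking trip. In that case $a_i$ lies in the interval $I'$ of length $6B/\epsilon$ centered at the start of that trip. If $I'$ contained more than $|I'|/\epsilon$ arrivals, we would have $y(I')\ge12|I'|$ and so $Z_i>B$, a contradiction. Hence a trip of duration $B$ is charged at most $6B/\epsilon^2$ times, and

$$
\sum_{a_i\le H}T_i^q\le\sum_{a_i\le H}(2U_i)^q+\frac{6\cdot2^q}{\epsilon^2}\sum_{\text{trips}}B^{q+1}.
$$

The last sum is over trips released by time $H$ plus the longest period.

Condition on all arrival times and locations, which determine the contents of the trips. A trip of ring $j$ lasts at most $3r_j$ plus a sum of $r_j/\epsilon$ independent service times. By a Chernoff bound, $\mathbb EB^{q+1}\le C^q(r_j^{q+1}+q^q)$.

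Trips are released at total rate at most $1$. By (4), those of ring $j$ have rate at most $(2L_j+\epsilon\varphi(A_j))/r_j$, where $L_0=0$. Finally, $\sum_j\varphi(A_j)r_j^q\le\langle h^q\rangle$. Dividing by $H$ and letting $H\to\infty$ proves the lemma. ∎

We now turn to an arbitrary policy. As in the light-load bound of [2], we use $T_i\ge|x_i-Y(a_i)|$ and the independence of arrivals from the past. With Jensen's inequality, these give

$$
\mathbb E\sum_{a_i\le H}T_i^q\ \ge\ \mathbb E\int_0^H\!\!\int|x-Y(t)|^q\,\varphi(dx)\,dt\ \ge\ \mathbb E\int_0^H|Y(t)-\bar x|^q\,dt.\tag{6}
$$

Take $o=\bar x$. Fix $q$ and a *reference policy* with $M=\langle T^q\rangle<\infty$. For this policy define the following long-run expected averages:

- $u_j$, the fraction of time with $|Y-o|>r_j/4$;
- $M_j$, the sum of $T_i^q$ over tasks in $A_j$, per unit time;
- $\nu_j(w)$, the number of tasks in $A_j$ with $T_i>w$, per unit time.

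Only finitely many values of $w$ will be used, so we take all these limits along one sequence of horizons. Then $\sum_jM_j\le M$ and $\nu_j(w)\le M_j/w^q$.

Let $N_{j,h}$ be the random set of tasks arriving in $A_j$ during a window of length $h$. Let $\mathrm{del}_w(N)$ be the least number of tasks whose removal from $N$ leaves a set with $\ell\le4w$.

**Lemma 2 (What Every Policy Pays).** The reference policy satisfies

$$
q^q+\sum_j\big(u_j+\varphi(A_j)\big)r_j^q\le C^qM.\tag{7}
$$

For $j\ge1$, $w\ge h\ge r_j$ and $\kappa\ge0$, it also satisfies

$$
\mathbb E\,\mathrm{PC}_\kappa(N_{j,h})\le36\,w\,u_j+\kappa h\,\nu_j(w),\tag{8}
$$

$$
\mathbb E\,\mathrm{del}_w(N_{j,w})\le w\,\nu_j(w).\tag{9}
$$

*Proof.* The sum of $r_j^q$ over those $j$ with $r_j<4|Y-o|$ is at most $2\cdot4^q|Y-o|^q$. So (6) gives $\sum_ju_jr_j^q\le2\cdot4^qM$. For any point $y$, the inequalities of Minkowski and Jensen give $\int|x-o|^q\,d\varphi\le2^q\int|x-y|^q\,d\varphi$. So (6) also gives $\sum_j\varphi(A_j)r_j^q\le1+4^qM$.

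Let $c_1>0$ be the probability that a unit interval brings at least $2$ units of service time, and let $n=\lceil q\rceil$. With probability at least $c_1^n$, an interval of length $n$ brings at least $2n$ units. One of its tasks then has $T_i\ge n$. Thus $M\ge c_1^nn^{q-1}\ge(c_1^2q/2)^q$, which completes (7).

For (8), write $r=r_j$. Let $S_n$ be the tasks of $A_j$ that arrive in $[nh,(n+1)h)$ and have $T_i\le w$. Put $I_n=[nh,(n+1)h+w+r/4]$, and consider the maximal subintervals of $I_n$ on which $|Y-o|>r/4$.

Each task of $S_n$ is visited in one of these subintervals. That subinterval has length at least $r/4$, because the task is farther than $r/2$ from $o$. For each such subinterval, go from $o$ to its first task of $S_n$, follow the vehicle to its last, and return. This costs at most its length plus $2r$, hence at most $9$ times its length.

So $\ell(S_n)$ is at most $9$ times the time in $I_n$ with $|Y-o|>r/4$. Each instant lies in at most $4w/h$ of the intervals $I_n$. Using $S_n$ in (2) and averaging over $n$ gives (8).

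For (9), take $h=w$. The tasks of $S_n$ are all visited within an interval of length $2w$, so $\ell(S_n)\le2w+2r\le4w$. Averaging over $n$ finishes the proof. ∎

**Lemma 3 (From a Sample to the Whole Set).** Let $P$ be a finite set of tasks in $A_j$ with $j\ge1$, and let $w\ge r_j$. Let $P'$ contain each task of $P$ independently with probability $1/b$. Then some $G\subseteq P$ satisfies

$$
|P\setminus G|\le2b\,\mathbb E\,\mathrm{del}_w(P'),\qquad F(G)\le192(j+2)\sqrt b\,w .
$$

*Proof.* Let $S$ be a largest subset of $P'$ with $\ell(S)\le4w$, and put $G=\{i\in P:\Pr(i\in S)\ge1/(2b)\}$. Each task outside $G$ lies in $P'\setminus S$ with probability at least $1/(2b)$. This gives the first bound.

Fix a side length $a\le2r_j\le2w$. The tour of $S$ splits into at most $6w/a$ arcs of length at most $a$, and each arc meets at most four cells of side $a$. So $S$ occupies at most $24w/a$ such cells.

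For a cell $Q$, put $m=|G\cap Q|/b$ and $V=|S\cap G\cap Q|$. Then $\mathbb EV\ge m/2$ and $\mathbb EV^2\le\mathbb E|P'\cap G\cap Q|^2\le m+m^2$. By the Cauchy–Schwarz inequality, $\Pr(V>0)\ge\min\{1,m\}/8$. Summing over cells,

$$
\sum_{Q\text{ of side }a}\min\{b,|G\cap Q|\}\le192\,b\,w/a.\tag{10}
$$

We now count the cells of side $a$ occupied by $G$. Suppose $a\sqrt b\le2r_j$. A cell $Q$ of side $a\sqrt b$ consists of $b$ cells of side $a$, of which at most $\min\{b,|G\cap Q|\}$ are occupied. Applying (10) at side $a\sqrt b$ bounds the count by $192\sqrt b\,w/a$.

If instead $a\sqrt b>2r_j$, there are only $(2r_j/a)^2\le2\sqrt b\,w/a$ cells of side $a$. So each of the $j+2$ levels contributes at most $192\sqrt b\,w$ to $F(G)$. ∎

**Theorem 1 (Guarantee of the Proposed Policy).** Under Assumptions 1 and 2, for every $p\in[1,\infty]$, every $\varphi$ and every $q\in[1,\infty)$, the $p$-$\mathtt{HOLD}$ policy satisfies

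$$
R_q\le C\big(\log^6\Gamma+\Lambda\,\Gamma^{e_p(q)}\big),\qquad \Lambda=\min\Big\{\log_2\Gamma,\ 1+\frac1{|q-p|}\Big\}.
$$

*Proof.* Fix a reference policy with $M<\infty$. One exists by Lemma 1. We bound the holding and travel terms of Lemma 1 ring by ring.

Fix $j\ge1$ and write $r=r_j$, $e=e_p(q)\le1$, $g=h/r$ and $g_*=(2r)^{1/p}$. As $h$ ranges over $\mathcal H_j$, the value $g\ge b$ ranges over at most $J+1$ distinct powers of two. The penalty is $\kappa=g^p$ if $g<g_*$ and $\kappa=2r$ otherwise. For $\theta>0$, summing two geometric series gives

$$
\sum_g\min\{g/g_*,\,g_*/g\}^{\theta}\le\min\{J+1,\ 2+4/\theta\}.\tag{11}
$$

*Holding term.* Condition on the locations of the set $N$ in a window of length $h$. Each task falls in the first $h/b$ time units independently with probability $1/b$. Lemma 3 with $w=h/b$ then gives a set that is feasible in Line 2. By (9),

$$
\mathbb E|N\setminus S^1|\le2h\,\nu_j(h/b).
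$$

If $g\ge g_*$, then $S^2=N$. Otherwise (8) with $w=h$ gives

$$
\mathbb E|N\setminus S^2|\le36\,h\,u_j\,g^{-p}+h\,\nu_j(h).
$$

A task receives period $2h$ only if it is left out at period $h$. So ring $j$ contributes to $\langle h^q\rangle$ at most

$$
\varphi(A_j)(br)^q+2^q\Big(3\sum_{h\in\mathcal H_j}h^q\nu_j(h/b)+36\,u_jr^q\sum_{g<g_*}g^{q-p}\Big).
$$

For each task, the values $(h/b)^q$ with $h/b<T_i$ sum to at most $2T_i^q$. The first sum is therefore at most $2b^qM_j$.

The second sum is at most $J+1$ if $q\le p$. If $q>p$, then by (11) it is at most $C\Lambda g_*^{\,q-p}=C\Lambda(2r)^{qe}$. We now use $2r\le4\Gamma$, sum over rings and apply (7). Ring $0$ contributes at most $1$, so

$$
\langle h^q\rangle\le C^q\big(b^q+\Lambda\Gamma^{qe}\big)M.\tag{12}
$$

*Travel term.* A batch is contained in $S^2$, so its tour length is at most $\mathrm{PC}_\kappa(N)$. Put $z=\kappa g^{-q}$ and $K=\max\{1,z^{1/(q+1)}\}$. Apply (8) with $w=Kh$, together with $\nu_j(w)\le M_j/w^q$:

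$$
\frac{r^q}{h}\,\mathbb E\,\mathrm{PC}_\kappa(N)\le36Ku_jr^q+zK^{-q}M_j\le36K\,(u_jr^q+M_j).
$$

It remains to sum $K$ over the periods. If $q\ge p$, then $z\le1$ and the sum is at most $J+1$. If $q<p$, checking the cases $g<g_*$ and $g\ge g_*$ shows that

$$
z\le(2r)^{1-q/p}\,\min\{g/g_*,\,g_*/g\}^{\min\{p-q,\,q\}} .
$$

Here $(1-q/p)/(q+1)=qe$. Apply (11) with $\theta=\min\{p-q,q\}/(q+1)$, for which $1/\theta\le2q\,(1+1/(p-q))$. This gives $\sum_gK\le J+1+Cq\Lambda(2r)^{qe}$. In both cases, summing over rings and using (7) yields

$$
\sum_jL_jr_j^q\le C^q\big(b+\Lambda\Gamma^{qe}\big)M.\tag{13}
$$

Insert (7), (12) and (13) in Lemma 1, take $q$-th roots, and let $M^{1/q}$ decrease to $\mathrm{OPT}_q$. ∎

Thus $p$-$\mathtt{HOLD}$ is within a polylogarithmic factor of optimal for the $p$-norm, and within $O(\Gamma^{e_p(q)})$ for each fixed $q\ne p$.

## V. Lower Bound Results

We now construct instances that match Theorem 1.

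**Instance setup:** Let $z_0,z_1\in\mathcal E$ be at distance $\Gamma$. The *home* and *remote* clusters are the parts of $\mathcal E$ within distance $\epsilon$ of $z_0$ and $z_1$, respectively. The rest is the *background*. For $p\in[1,\infty]$, put

$$
\mu=\Gamma^{-1-1/p}\in[\Gamma^{-2},\Gamma^{-1}],\qquad\zeta=\Gamma^{-2\Gamma}.
$$

The distribution $\varphi_p$ is uniform on each of the three parts. It gives mass $\mu$ to the remote cluster, $\zeta$ to the background, and the rest to the home cluster. The background only serves to make the density positive, as in the model of [1].

Since $R_q\ge1$ and $e_p(q)\le1$, Theorems 2 and 3 below are trivial for bounded $\Gamma$. In their proofs we take $\Gamma$ larger than a suitable constant.

Say that the vehicle is *away* when it is farther than $\Gamma/4$ from $z_0$. After any instant in the remote cluster, it remains away for at least $\Gamma/2$ time units. Let $\bar u$ be the limit superior of the expected fraction of time away. As $|\bar x-z_0|\le2$, inequality (6) gives, for $\Gamma\ge16$,

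$$
\langle T^q\rangle\ge\bar u\,(\Gamma/8)^q.\tag{14}
$$

**Lemma 4 (Optimum for a Single Norm).** On $\varphi_p$, for $1\le q\le\Gamma$,

$$
\mathrm{OPT}_q^q\le(C\Gamma)^q\min\{\mu\Gamma,\ \mu^{1/(q+1)}\}.
$$

*Proof.* Use a release policy with hub $z_0$, so that the home cluster is ring $0$. Give background tasks period $C_1\Gamma^2$. By (3), for a large enough constant $C_1$ their batches satisfy (5) with coefficients summing to at most $\epsilon/10$. They add at most $\zeta(C_1\Gamma^2)^q+\zeta(2\Gamma)^{q+1}\le C^q$ to the sum in Lemma 1.

Give remote tasks a period $h\ge40\Gamma/\epsilon$. They lie in at most two rings, and a set $S$ of them satisfies both $\ell(S)\le2\Gamma+2\epsilon|S|$ and $\ell(S)\le2\Gamma|S|$. Their coefficients in (5) sum to at most $4\Gamma/h\le\epsilon/10$. If the two periods coincide, these bounds add, since $\ell$ is subadditive.

So the policy is light, and remote tasks add at most $\min\{2\Gamma\mu,\,4\Gamma/h+2\epsilon\mu\}$ to $\sum_jL_j$. Lemma 1 gives

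$$
\mathrm{OPT}_q^q\le C^q\big(q^q+\mu h^q+\Gamma^{q+1}\min\{\mu,1/h\}\big).
$$

The choices $h=40\Gamma/\epsilon$ and $h=(40\Gamma/\epsilon)\mu^{-1/(q+1)}$ give the two claimed bounds. The term $q^q$ is absorbed because $q^q\le2^q\Gamma^{q-1}$ and both entries of the claimed minimum are at least $1/\Gamma$. ∎

### A. Arbitrary Policies

**Theorem 2 (Lower Bound for Every Policy).** Under Assumptions 1 and 2, let $p\in[1,\infty]$. On $\varphi_p$, every policy satisfies at least one of the following:

(a) $R_q\ge c\,\Gamma^{e_p(q)}$ for all $q\in[1,\Gamma]$ with $q\le p$;

(b) $R_q\ge c\,\Gamma^{e_p(q)}$ for all $q\in[1,\Gamma]$ with $q\ge p$.

*Proof.* Divide time into blocks of length $3/\mu\ge3\Gamma$. With probability more than $1/2$, a remote task arrives in the first third of a block. Then either the vehicle reaches it during the first two thirds, or its system time exceeds $1/\mu$. Along some sequence of horizons, one of these two events has average probability at least $1/4$ over the blocks.

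If it is the first event, the vehicle is away for $\Gamma/2$ time units in each block where it occurs. So $\bar u\ge\mu\Gamma/24$. By (14) and Lemma 4, for all $q\le\Gamma$,

$$
R_q^q\ge c^q\,\frac{\mu\Gamma}{\mu^{1/(q+1)}}=c^q\,\Gamma^{(1-q/p)/(q+1)}.
$$

This gives (a).

If it is the second event, then $\langle T^q\rangle\ge\mu^{1-q}/12$. By Lemma 4, for all $q\le\Gamma$,

$$
R_q^q\ge c^q\,\frac{\mu^{1-q}}{\mu\,\Gamma^{q+1}}=c^q\,\Gamma^{q/p-1}.
$$

This gives (b). ∎

### B. Baseline Policies

**Theorem 3 (Lower Bound for Direct Policies).** Under Assumptions 1 and 2, every direct policy on $\varphi_\infty$ satisfies $R_q\ge c\,\Gamma^{1/(q(q+1))}$ for $1\le q\le\Gamma$. In particular, $c^p$-$\mathtt{BATCH}$ has $R_1\ge c\sqrt\Gamma$ on this instance for all $p$ and $\eta$.

*Proof.* Here $\mu=1/\Gamma$. The *slot* of a non-remote task is its service interval, extended by $|x_i-z_0|$ at both ends. Let $\sigma_i$ be its length, with $\sigma_i=0$ for remote tasks. For large $\Gamma$ we have $\mathbb E\sigma_i\le\rho+3\epsilon$ and $\mathbb E\sigma_i^2\le C$. By the triangle inequality, a direct move between two consecutively serviced non-remote tasks is covered by their slots.

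Put $L=\Gamma/\epsilon$ and divide time into blocks $[t,t+L+3\Gamma)$. Call a block *good* if:

1. a remote task arrives in $[t,t+\Gamma]$; and
2. the arrivals in $[t,t+\Gamma+L]$ have $\sum\sigma_i\le L-2\Gamma$.

This sum has mean at most $(\rho+3\epsilon)(1+\epsilon)L\le L-12\Gamma$ and variance at most $C\Gamma$. By Chebyshev's inequality, a block is good with probability at least $1/2$ for large $\Gamma$.

Consider a good block. Suppose some remote task is the target at an instant of $[t,t+\Gamma+L]$. Then the vehicle is in the remote cluster at most $\Gamma$ later, and it is away for $\Gamma/2$ time units within the block.

Otherwise a remote task is outstanding throughout $I=[t+\Gamma,t+\Gamma+L]$, and at each instant of $I$ the vehicle has a non-remote target. The slots of these targets cover all of $I$ except possibly its first $\Gamma$ time units. By condition 2, at least $\Gamma$ time units of $I$ are covered by slots of targets that arrived before $t$. Each such target has $T_i\ge\Gamma$.

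Averaging over blocks, either $\bar u\ge c$ or $\langle\sigma\mathbf 1\{T\ge\Gamma\}\rangle\ge c$. In the second case the Cauchy–Schwarz inequality gives $\langle\mathbf 1\{T\ge\Gamma\}\rangle\ge c$. Using (14) in the first case, both give $\langle T^q\rangle\ge(c\Gamma)^q$. Lemma 4 then yields $R_q^q\ge c^q\,\Gamma^{1/(q+1)}$. ∎

### C. The Optimal Trade-off

**Theorem 4 (Price of Balancing).** Under Assumptions 1 and 2, the following hold for every $\mathcal E$.

(i) Assign a policy to each distribution $\varphi$ in any way. Then there is $p\in[1,\infty]$ such that $\sup_\varphi R_q\ge c\,\Gamma^{e_p(q)}$ for all $q\in[1,\Gamma]$. On this range, the worst-case ratios of $p$-$\mathtt{HOLD}$ are at most $C\log^6\Gamma$ times those of the assignment.

(ii) Fix $1\le q_1<q_2\le\infty$. If $q_2<\infty$, let $\{q_1,q_2\}\subseteq\mathcal Q\subseteq[q_1,q_2]$. If $q_2=\infty$, let $\mathcal Q=[q_1,\infty)$. Then

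$$
\mathrm{Price}(\mathcal Q)=\Theta(\Gamma^{\alpha}),\qquad\alpha=\frac{1/q_1-1/q_2}{q_1+2},
$$

with constants that may also depend on $q_1$ and $q_2$. In particular,

$$
\mathrm{Price}([1,\infty))=\Theta(\Gamma^{1/3}),\qquad \mathrm{Price}(\{1,2\})=\Theta(\Gamma^{1/6}).
$$

*Proof.* (i) Let $X$ be the set of $\theta\in[0,1]$ for which the policy assigned to $\varphi_{1/\theta}$ satisfies Theorem 2(b). It contains $0$, where (b) is vacuous. Define $p$ by $1/p=\sup X$.

If $1/q<1/p$, apply (b) along values $\theta\in X$ tending to $1/p$. If $1/q>1/p$, apply (a) along values $\theta>1/p$ tending to $1/p$, which lie outside $X$. In both cases the lower bound follows by continuity of (1) in $1/p$. For $q=p$ it is trivial. The comparison with $p$-$\mathtt{HOLD}$ follows from Theorem 1.

(ii) Define $p$ by $1/p=1/q_2+\alpha$. Then $q_1<p<q_2$ and $e_p(q_1)=e_p(q_2)=\alpha$, reading $e_p(\infty)=1/p$. For large $\Gamma$, Theorem 2 on $\varphi_p$ gives the lower bound at $q_1$ or at $q_2$. When $q_2=\infty$, use $q=\Gamma$ in its place and note that $\Gamma^{-1/\Gamma}\ge1/2$.

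For the upper bound apply Theorem 1, noting that $e_p\le\alpha$ on $\mathcal Q$. On a fixed neighborhood of $p$ we have $e_p\le\alpha/2$, which absorbs the factor $\Lambda$. Outside that neighborhood $\Lambda$ is bounded. Finally, $\log^6\Gamma=O(\Gamma^\alpha)$. ∎

Table I lists some of the exponents. The best choice is $p=3$ for all norms together, and $p=3/2$ for the first two. By Theorem 3, no direct policy improves on the last row for $q\le\Gamma$.

**Table I.** The exponent $e_p(q)$ of $\Gamma$ in the worst-case ratio.

| Tuning | $q=1$ | $q=2$ | $q=3$ | $q\to\infty$ |
|---|---|---|---|---|
| $p=1$ | $0$ | $1/2$ | $2/3$ | $1$ |
| $p=3/2$ | $1/6$ | $1/6$ | $1/3$ | $2/3$ |
| $p=3$ | $1/3$ | $1/18$ | $0$ | $1/3$ |
| $p=\infty$ | $1/2$ | $1/6$ | $1/12$ | $0$ |

## VI. Conclusion

For one vehicle in the plane, at fixed load and with light-tailed service times, the worst-case price of balancing all norms of system time is $\Theta(\Gamma^{1/3})$. Up to polylogarithmic factors, a single tuning exponent describes all the best worst-case guarantees for $q\le\Gamma$. This supports the use of one exponent in [1]. However, no direct policy attains the cube-root bound, so retuning $c^p$-$\mathtt{BATCH}$ is not enough.

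The results are asymptotic in $\Gamma$ and matter when travel takes much longer than service. They do not conflict with the unit-square experiments of [1], where demand is uniform and $\Gamma<2$. Our constants are large and depend on $\rho$, and we make no claim about running time. The dependence on $\rho$ near one, and the price for fleets that share a region, remain open.
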